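# Model-Free Autonomy-Aware Clustering: How Many Local Decisions Must Be Observed?

Claude

*Autonomous unpublished manuscript*

## Abstract

In autonomy-aware clustering, an entity may override its prescribed cluster according to a law that is hidden and differs between entities. Existing model-free methods for this problem come without guarantees. We determine how many decisions must be observed to place $K$ representatives within $\varepsilon$ of the globally optimal cost. If entities override with probability at most $\kappa$, in a way that does not depend on the representatives, the answer is $\kappa K^2/\varepsilon^3$ up to a factor $O(\log^2K)$, for $K\ge3$ and $\varepsilon$ below a constant multiple of $\kappa$. The upper bound holds for any number of entities and in any dimension, and the lower bound holds for all adaptive learners. Hidden autonomy thus leads to a cube-root minimax rate, in place of the square-root rate familiar from clustering. We then allow each entity to react to the representatives through its own unknown function of the distances. A random translation of the representatives shows that the exponent remains $3$ for analytic behavior, with no knowledge of its form, and tends to $3$ as the smoothness grows.

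## 1 Introduction

Viewed as resource allocation, clustering serves $N$ entities, with feature vectors $x_i\in\mathbb R^d$ and weights $\rho(i)$ summing to one, by representatives $Y=(y_1,\dots,y_K)$ that solve
$$\min_Y\ \sum_{i=1}^N\rho(i)\min_j\|x_i-y_j\|^2. \tag{P1}$$
This presumes that an entity goes where it is sent. Srivastava, Basiri and Salapaka (2025) removed that presumption. In their *autonomy-aware clustering*, entity $i$ responds to prescription $j$ by joining cluster $k$ with probability $p(k|j,i)$. A roadside sensor, for example, may fail to reach its assigned UAV and transmit to another. With the best prescription for each entity, the problem becomes
$$\min_Y\ D(Y):=\sum_{i=1}^N\rho(i)\min_j\sum_{k=1}^Kp(k|j,i)\,\|x_i-y_k\|^2. \tag{P2}$$

Those authors identify the hidden nature of $p$ as a key difficulty. They propose a reinforcement learning method that observes responses to prescriptions, including when $p$ depends on $Y$. The evidence for that method is empirical, and their theorems concern stationary points under a known kernel. This leaves a basic question: *how many responses must be observed to find globally near-optimal representatives?*

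There are reasons to expect very different answers. The kernel has $NK(K-1)$ free parameters, and entities with the same features may behave in unrelated ways. When behavior reacts to $Y$, each parameter becomes an unknown function. On the other hand, each response is an unbiased sample of a cost, so one might hope for the Monte Carlo rate $\varepsilon^{-2}$.

We answer the question in two stages. First, for kernels that do not depend on $Y$, we show that $O(\kappa K^2\log^2K/\varepsilon^3)$ responses suffice and $\Omega(\kappa K^2/\varepsilon^3)$ are necessary. The dependence on the accuracy $\varepsilon$ and the autonomy level $\kappa$ is exact. Learning the best prescription for one entity takes about $\kappa K/\varepsilon^2$ responses. Placing the representatives for an arbitrarily large population is therefore as hard as learning about $K/\varepsilon$ of its members.

Second, we treat kernels that depend on $Y$ through the distances among the entity and the representatives. Optimal representatives need no longer be centroids, so the first argument fails. We translate all representatives by a common random vector of length about $\sqrt\varepsilon$. This raises the expected cost by only $O(\varepsilon)$, and it smooths the estimation error enough to recover the exponent $3$, again with no dependence on $N$ or $d$.

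## 2 Related Work

If the kernel is common to all entities and independent of $Y$, then (P2) is channel-optimized vector quantization (Farvardin & Vaishampayan, 1991), to which Miller & Rose (1994) applied deterministic annealing. Statistical results on quantization mostly concern an unknown distribution of features. The minimax rate is then $n^{-1/2}$ (Bartlett et al., 1998), and this rate is achievable in Hilbert space (Biau et al., 2008) and over a known noisy channel (Linder et al., 1997). Here the features are known, and every entity has its own unknown channel.

The objective (P2) is a nested expectation with a nonsmooth outer function. For such objectives, sample average approximation has complexity about $\varepsilon^{-4}$ (Hu et al., 2020). Multilevel Monte Carlo (Giles, 2008; Giles & Goda, 2019) reduces the cost of estimating one value to $\varepsilon^{-2}$ up to logarithms, and recent lower bounds address those logarithms (see Nguyen, 2027, and its references). Şen et al. (2026) obtain the same order uniformly over a decision variable of fixed dimension. For decision-dependent distributions, general methods find stationary points (Liu et al., 2026), or find global optima at a cost that can be exponential in the dimension (Jagadeesan et al., 2022).

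Besides multilevel estimation, we borrow several ideas:

- Candidate representatives built from a small sample come from Inaba et al. (1994), and for constrained clustering from Ding & Xu (2015) and Bhattacharya et al. (2018). The last paper also uses basis vectors in a lower bound.
- Splitting off $K/\varepsilon$ principal directions follows Feldman et al. (2013).
- Smoothing by averaging over a ball is standard in bandit optimization (Flaxman et al., 2005).
- The last step of our lower bound is the change of measure of Auer et al. (2002).

To our knowledge, no sample complexity bound was known for (P2) with hidden entity-specific kernels. We show that the multilevel rate $\varepsilon^{-2}$ cannot hold uniformly in the dimension, and that the geometry of clustering limits the loss to one factor of $1/\varepsilon$.

## 3 Problem Formulation and Solution Methodology

Let $K\ge2$, and scale the features to lie in the closed unit ball $\mathbb B\subset\mathbb R^d$. Write
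$$c_{ij}(Y)=\sum_kp(k|j,i)\|x_i-y_k\|^2,\qquad \phi_i(Y)=\min_jc_{ij}(Y),\qquad D^*=\min_{Y\in\mathbb B^K}D(Y).$$

The learner knows the features and the weights. In one **probe**, it chooses an entity $i$, a prescription $j$ and a configuration $Y$, and observes a fresh response $k\sim p(\cdot|j,i)$. It may randomize and choose probes adaptively. Its output $\hat Y$ is **$\varepsilon$-optimal** if
$$\mathbb E\,D(\hat Y)\le D^*+\varepsilon .$$
Throughout, $0<\varepsilon\le1/2$, the letter $C$ denotes absolute constants, and $[t]_b$ is $t$ clipped to $[-b,b]$.

In this section the entities have **fixed autonomy of level $\kappa\in(0,1]$**. This means that $p$ does not depend on $Y$ and that $p(j|j,i)\ge1-\kappa$ for all $i,j$. Nothing else is assumed, so $\kappa=1$ allows all kernels. Projection onto $\mathbb B$ does not increase any distance to the data, so $D^*$ is also the unconstrained minimum.

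The method uses estimates of $\phi_i$ at several resolutions $r$.

- If $r<\kappa$, probe each prescription of entity $i$ exactly $\lceil\kappa r^{-2}\log K\rceil$ times. Let $\hat c^{\,r}_{ij}(Y)$ be the cost under the empirical kernel.
- If $r\ge\kappa$, make no probes and set $\hat c^{\,r}_{ij}(Y)=\|x_i-y_j\|^2$.

In both cases $\hat\phi^{\,r}_i=\min_j\hat c^{\,r}_{ij}$ is defined for all $Y$ at once. The algorithm starts from the passive objective (P1) and corrects it by studying many entities coarsely and a few finely.

> **Algorithm 1: fixed, unknown autonomy.**
>
> 1. Draw a pool of $P=\lceil K/\varepsilon\rceil$ entities independently from $\rho$. Each labeling of the pool by $\{1,\dots,K\}$ gives a configuration of class centroids, where an empty class receives the first pool point. Let $\mathcal Y$ be the set of these configurations.
> 2. Put $r_\ell=4^\ell\varepsilon$, $b_\ell=8^\ell\varepsilon$ and $n_\ell=\lceil12^\ell\varepsilon^{-1}K\log K\rceil$. Let $L\ge0$ be least with $r_L\ge\kappa$.
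> 3. Independently for each $0\le\ell<L$ and $1\le t\le n_\ell$, draw $i\sim\rho$ and form $\Delta_{\ell,t}=[\hat\phi_i^{\,r_\ell}-\hat\phi_i^{\,r_{\ell+1}}]_{b_\ell}$.
> 4. Return a minimizer over $\mathcal Y$ of
> $$\hat D(Y)=\sum_i\rho(i)\hat\phi_i^{\,r_L}(Y)+\sum_{\ell<L}\frac1{n_\ell}\sum_t\Delta_{\ell,t}(Y).$$

**Theorem 1 (Global Optimality Without a Model).** *For any data set and any fixed autonomy of level $\kappa$, Algorithm 1, run with $\varepsilon/C$ in place of $\varepsilon$, returns $\varepsilon$-optimal representatives after at most*
$$C\,\frac{\kappa K^2\log^2K}{\varepsilon^3}$$
*probes. All probes can be chosen in advance.*

**Proof:** See Appendix A.

The next result shows that adaptivity, annealing and function approximation cannot improve the dependence on $\varepsilon$ or $\kappa$.

**Theorem 2 (The Price of Hidden Autonomy).** *There is an absolute constant $c_0>0$ with the following property. For all $K\ge3$, $\kappa\in(0,1]$ and $\varepsilon\le c_0\kappa$, there is a data set with $N,d=O(K/\varepsilon)$ on which any learner that is $\varepsilon$-optimal for every fixed autonomy of level $\kappa$ needs a budget of at least*
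$$c_0\,\frac{\kappa K^2}{\varepsilon^3}$$
*probes.*

**Proof:** See Appendix B.

In the hard instance, each of $\Theta(K/\varepsilon)$ entities obeys one hidden prescription slightly more often than the others. Good representatives reveal most of these prescriptions, and each takes order $\kappa K/\varepsilon^2$ probes to find. The restriction on $\varepsilon$ is needed, because a solution of (P1) is $4\kappa$-optimal without any probes.

**Remark (prescriptions).** The representatives are the decision shared by the whole population. Once they are fixed, Lemma 1 lets any entity find a prescription within $\varepsilon$ of its best, in expectation, from $O(\kappa K\log K/\varepsilon^2)$ probes of its own.

**Remark (annealing).** The minimum in $\hat\phi_i^{\,r_\ell}$ may be replaced by the free energy $-\beta_\ell^{-1}\log\sum_j\exp(-\beta_\ell\hat c_{ij}^{\,r_\ell})$, with $\beta_\ell=r_\ell^{-1}\log K$. This changes its value by at most $r_\ell$ and preserves its Lipschitz constant, so only the constants in the proof change. The levels then form a geometric annealing schedule, and Algorithm 1 says how to divide the observations among the temperatures.

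## 4 Learning When Autonomy Depends on the Representatives

We now let behavior depend on the distances $\|x_i-y_k\|$ and $\|y_k-y_{k'}\|$. These carry the same information as the Gram matrix
$$\Gamma(x,Y)_{kk'}=\langle y_k-x,\ y_{k'}-x\rangle ,$$
which has $q=K(K+1)/2$ free entries. The entities have **responsive autonomy** if
$$p(k|j,i)=f_{ijk}\big(\Gamma(x_i,Y)\big)$$
for unknown functions $f_{ijk}$. No relation between different entities is assumed. We regard $c_{ij}(\Gamma)=\sum_kf_{ijk}(\Gamma)\Gamma_{kk}$ and $\phi_i=\min_jc_{ij}$ as functions of $\Gamma$.

Let $Q$ be the cube of symmetric $K\times K$ matrices with entries in $[-13,13]$, and assume that the $f_{ijk}$ are defined on $Q$. Let $\mathcal G\subset Q$ be the compact subset of positive semidefinite matrices of rank at most $d$. Any entity can be probed at any $\Gamma\in\mathcal G$, and the observed cost lies in $[0,13]$.

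**Theorem 3 (Responsive Autonomy).** *Let $A\ge1$. In each case below, for all $N$ and $d$, the stated number of probes suffices to return $\varepsilon$-optimal representatives of norm at most $1+\sqrt\varepsilon$.*

*(a) **Analytic behavior.** If $|\partial^\nu f_{ijk}|\le A^{1+|\nu|}|\nu|!$ on $Q$ for every multi-index $\nu$, the number is*
$$O_{K,A}\big(\varepsilon^{-3}\log^{2q+5}(1/\varepsilon)\big).$$

*(b) **Smooth behavior.** If the $f_{ijk}$ are $C^\alpha$ on $Q$ for an integer $\alpha\ge2$, with all derivatives of orders $0,\dots,\alpha$ bounded by $A$, the number is*
$$O_{K,A,\alpha}\big(\varepsilon^{-3-q/\alpha}\log^5(1/\varepsilon)\big).$$

*(c) **Softmax behavior.** Let $K\ge3$. Suppose entity $i$ overrides with probability $\kappa_i$, and then picks $k\ne j$ with probability proportional to $\exp(-\gamma_i\|x_i-y_k\|^2-\zeta_i\|y_j-y_k\|^2)$. If the unknown parameters satisfy $\kappa_i\in[0,1]$ and $\gamma_i,\zeta_i\in[0,A]$, the number is*
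$$O_A\big(K^4\varepsilon^{-3}\log^5(K/\varepsilon)\big).$$

**Proof:** See Appendix D.

Class (a) contains all fixed kernels. By Theorem 2, its minimax probe complexity is therefore $\varepsilon^{-3}$ up to logarithms, for every fixed $K\ge3$. Class (c) is the model simulated by Srivastava et al. (2025), with the temperature absorbed into $\gamma_i,\zeta_i$ and with separate parameters for every entity.

Theorem 3 follows from a reduction of the population problem to the study of a single entity.

**Theorem 4 (From One Entity to the Population).** *Suppose that the following hold for some $\Lambda,V\ge1$ and all $i,j$.*

*(i) Regularity: $c_{ij}$ is $C^2$ on $Q$. Its first and second derivatives along any direction with entries in $[-1,1]$ are at most $\Lambda$ in absolute value.*

*(ii) Individual learnability: for each $r\in[\varepsilon,1]$, at most $V/r^2$ probes of $(i,j)$ yield a jointly measurable random function $\hat c$ on $\mathcal G$ with $\Pr(|\hat c(\Gamma)-c_{ij}(\Gamma)|>r)\le1/4$ for each $\Gamma\in\mathcal G$.*

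*Then Algorithm 2 uses at most $CVK^4\varepsilon^{-3}\log^5(K/\varepsilon)$ probes and returns $C\Lambda\varepsilon$-optimal representatives of norm at most $1+\sqrt\varepsilon$.*

**Proof:** See Appendix C.

To describe the algorithm, put $m=\lceil K/\varepsilon\rceil$ and $\lambda=\log(K/\varepsilon)$. Suppose first that $d>m+K$. Let $H$ be the span of the top $m$ eigenvectors of $\Sigma=\sum_i\rho(i)x_ix_i^\top$, and let $\mathcal U$ be the set of linear isometries $U:\mathbb R^K\to H^\perp$. Let $\Theta$ consist of all $\theta=(h_k,a_k)_{k=1}^K$ with each $(h_k,a_k)$ in the unit ball of $H\oplus\mathbb R^K$. Define
$$Y(\theta,U,z)=\big(h_k+U(a_k+z)\big)_{k=1}^K,$$
$$G_i(\theta,w)_{kk'}=\langle h_k-x_i,\ h_{k'}-x_i\rangle+\langle a_k+w,\ a_{k'}+w\rangle .$$
If $d\le m+K$, take $H=\mathbb R^d$ and replace $\mathbb R^K$ by the zero space, so that $U,a_k,z,w$ all vanish.

In either case, every configuration in $\mathbb B^K$ has the form $Y(\theta,U,0)$, and $G_i(\theta,w)\in\mathcal G$ whenever $\|w\|\le2$. Let $\Theta_0\subset\Theta$ be a product of smallest $\varepsilon$-nets of the $K$ balls. The translation $z$ is uniform on the ball of radius $\sqrt\varepsilon$ about the origin.

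For $r\in[\varepsilon,1]$, take the pointwise median of $O(\lambda)$ independent copies of the estimator in (ii), truncate it to $[0,13]$, and minimize over $j$. By Hoeffding's inequality and a union bound, the result $\hat\phi^{\,r}_i$ satisfies
$$\Pr\big(|\hat\phi_i^{\,r}(\Gamma)-\phi_i(\Gamma)|>r\big)\le\varepsilon^2\qquad\text{for each }\Gamma\in\mathcal G. \tag{1}$$
For $1<r<13$ use the estimate for $r=1$, and for $r\ge13$ use $0$. Then (1) holds for all $r\ge\varepsilon$, at a cost of at most $CVK\lambda/r^2$ probes.

> **Algorithm 2: responsive, unknown autonomy.**
>
> 1. Put $r_\ell=2^\ell\varepsilon$ and $n_\ell=\lceil r_\ell^2K^3\lambda^3/\varepsilon^3\rceil$. Let $L$ be least with $r_L\ge13$.
> 2. Independently for each $0\le\ell<L$ and $1\le t\le n_\ell$, draw $i=i(\ell,t)\sim\rho$ and form $\Delta_{\ell,t}=[\hat\phi_i^{\,r_\ell}-\hat\phi_i^{\,r_{\ell+1}}]_{3r_\ell}$.
> 3. Find a minimizer $(\hat\theta,\hat U)$ over $\Theta_0\times\mathcal U$ of
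> $$\hat F(\theta,U)=\sum_{\ell<L}\frac1{n_\ell}\sum_t\mathbb E_z\,\Delta_{\ell,t}\Big(G_{i(\ell,t)}\big(\theta,\ z-U^\top x_{i(\ell,t)}\big)\Big).$$
> 4. Draw a fresh $z$ and return $Y(\hat\theta,\hat U,z)$.

The only parameter whose dimension grows with $d$ is $U$. It enters $\hat F$ only through $z-U^\top x_i$, since translating every representative amounts to translating the entity. Averaging over $z$ therefore limits how much the choice of $U$ can fit the noise in the responses.

## 5 Discussion

The results concern observations, and the algorithms are not polynomial-time. Algorithm 1 evaluates $K^{O(K/\varepsilon)}$ candidates, and Algorithm 2 requires a global minimization. The learner must be able to probe an entity repeatedly and, in Section 4, to move the representatives between probes.

For fixed autonomy, a factor $\log^2K$ separates the bounds. For responsive autonomy, the output is compared with the best configuration in $\mathbb B$ but may lie up to $\sqrt\varepsilon$ outside it. We do not claim that the dependence on $K$ in Theorem 3, the term $q/\alpha$ in (b), or the bound for the smaller class (c) is optimal.

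## Appendix A: Upper Bound for Fixed Autonomy

We use two standard results.

**(T1) Symmetrization and Dudley's bound** (van der Vaart & Wellner, 1996, §2.14). Let $f_1,\dots,f_n$ be i.i.d. random functions on a finite set $T$, bounded in absolute value by $b$. Suppose that $T$ can always be covered by $\mathcal N(u)$ balls of radius $u$ in the pseudometric $(\frac1n\sum_t(f_t(Y)-f_t(Y'))^2)^{1/2}$. Then
$$\mathbb E\max_T\Big|\frac1n\sum_tf_t-\mathbb Ef_1\Big|\le\frac C{\sqrt n}\int_0^b\sqrt{\log(2\mathcal N(u))}\,du .$$

**(T2) Dual Sudakov inequality** (Ledoux & Talagrand, 1991, §3.3). Let $\|\cdot\|_*$ be a seminorm on a Euclidean space and $g$ a standard Gaussian vector. A Euclidean ball of radius $R$ can be covered by $\exp(CR^2(\mathbb E\|g\|_*)^2/u^2)$ balls of $\|\cdot\|_*$-radius $u$.

### A.1 Estimates for one entity

**Lemma 1.** *For each $i$, $r>0$ and $Y\in\mathbb B^K$, we have $\mathbb E\max_j|\hat c^{\,r}_{ij}(Y)-c_{ij}(Y)|^4\le Cr^4$.*

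*Proof.* If $r\ge\kappa$, the error is at most $4\kappa\le4r$.

Let $r<\kappa$. The cost of one response lies in $[0,4]$ and equals $\|x_i-y_j\|^2$ with probability at least $1-\kappa$. Its variance is therefore at most $16\kappa$. For $s\ge1$, Bernstein's inequality gives
$$\Pr\big(\max_j|\hat c^{\,r}_{ij}-c_{ij}|>sr\big)\le2K\exp\Big(-\frac{s^2\kappa\log K}{32\kappa+3sr}\Big)\le2K^{1-s/35}.$$
For $s\ge70$ this is at most $2\cdot2^{-s/70}$. Integrating proves the claim. ∎

### A.2 The candidate set

**Lemma 2.** $\mathbb E\min_{Y\in\mathcal Y}D(Y)\le D^*+4\varepsilon$.

*Proof.* Fix an optimal configuration with optimal prescriptions $j(i)$. Let $I\sim\rho$ and $Z\sim p(\cdot|j(I),I)$. Put $w_k=\Pr(Z=k)$ and, when $w_k>0$, $\mu_k=\mathbb E[x_I\mid Z=k]$. Conditional means minimize squared error, so $\mathbb E\|x_I-\mu_Z\|^2\le D^*$. Hence, for every $Y$,
$$D(Y)\le\mathbb E\|x_I-y_Z\|^2\le D^*+\sum_kw_k\|y_k-\mu_k\|^2 .$$

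For the analysis, label the pool so that it consists of $P$ independent copies of $(I,Z)$. Let $Y\in\mathcal Y$ be the resulting centroids and $N_k$ the class sizes. Then $\mathbb E[\|y_k-\mu_k\|^2\mid N_k]\le4/(N_k+1)$, including when $N_k=0$. Since $N_k$ is binomial, $\mathbb E[1/(N_k+1)]\le1/(Pw_k)$. The expected excess is at most $4K/P\le4\varepsilon$. ∎

**Lemma 3.** *Fix the pool and $z_1,\dots,z_n\in\mathbb B$, and put*
$$\varrho(Y,Y')^2=\frac1n\sum_t\max_k\big(\|z_t-y_k\|^2-\|z_t-y_k'\|^2\big)^2 .$$
*For $0<u\le1$, the set $\mathcal Y$ can be partitioned into at most $\exp\big(CKu^{-1}\log(K(1+u/\varepsilon))\big)$ parts of $\varrho$-diameter at most $5u$.*

*Proof.* We classify $Y$ in three steps.

First, let $s=\lceil1/u\rceil$. Each $y_k$ is a convex combination of pool points. The average of $s$ independent draws from that combination has mean squared error at most $1/s$ (Maurey's argument). So $y_k=\bar y_k+w_k$, where $\bar y_k$ is an average of $s$ pool points and $\|w_k\|^2\le u$. The number of possible tuples $(\bar y_k)_k$ is at most
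$$\binom{P+s-1}{s}^K\le\big(e(1+Pu)\big)^{Ks}.$$

Second, $W=(w_k)_k$ lies in the Euclidean ball of radius $\sqrt{Ku}$ in $\mathbb R^{Kd}$. Define $\|W\|_*^2=\frac1n\sum_t\max_k\langle z_t,w_k\rangle^2$. A standard Gaussian vector has $\mathbb E\|g\|_*^2\le C\log K$. By (T2), the ball is covered by $\exp(CKu^{-1}\log K)$ balls of $\|\cdot\|_*$-radius $u$. Record one that contains $W$.

Third, record $\lfloor\|y_k\|^2/u\rfloor$ for each $k$. There are at most $(1+1/u)^K\le e^{K/u}$ possibilities.

If $Y$ and $Y'$ have the same three records, then
$$\big|\|z_t-y_k\|^2-\|z_t-y'_k\|^2\big|\le u+2|\langle z_t,w_k-w_k'\rangle| .$$
Thus $\varrho(Y,Y')\le u+2\|W-W'\|_*\le5u$. Multiplying the three counts, with $s\le2/u$ and $P\le2K/\varepsilon$, gives the bound. ∎

### A.3 Proof of Theorem 1

*Bias.* Fix $Y\in\mathbb B^K$. Without clipping, the expectation of $\hat D(Y)$ telescopes to $\sum_i\rho(i)\mathbb E\hat\phi_i^{\,\varepsilon}(Y)$. By Lemma 1, this is within $C\varepsilon$ of $D(Y)$. Since $|X-[X]_b|\le X^4/b^3$, clipping changes the mean at level $\ell$ by at most $Cr_\ell^4/b_\ell^3=C2^{-\ell}\varepsilon$. Therefore $|\mathbb E\hat D(Y)-D(Y)|\le C\varepsilon$.

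*Fluctuation.* Condition on the pool, which is independent of $\hat D$. Each $\hat\phi^{\,r}_i$ is a minimum of convex combinations of squared distances, and clipping is a contraction. So the empirical pseudometric of level $\ell$ is at most $2\varrho$, where the $z_t$ are the features sampled at that level.

Also $|\Delta_{\ell,t}|\le\min(b_\ell,4)$. For $u\le\min(b_\ell,4)$, Lemma 3 at scale $u/10$ gives
$$\log(2\mathcal N(u))\le C(\ell+1)Ku^{-1}\log K .$$
By (T1), the expected maximal deviation over $\mathcal Y$ at level $\ell$ is at most
$$C\sqrt{\frac{(\ell+1)\,b_\ell\,K\log K}{n_\ell}}\le C\varepsilon\sqrt{(\ell+1)(2/3)^\ell}.$$
These terms sum to $O(\varepsilon)$. Hence $\mathbb E\max_{\mathcal Y}|\hat D-D|\le C\varepsilon$, and Lemma 2 gives $\mathbb ED(\hat Y)\le D^*+C\varepsilon$.

*Probes.* For $\ell<L$ we have $r_\ell<\kappa\le1$, so rounding up affects only constants. The total is at most
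$$C\sum_{\ell<L}n_\ell\,\frac{\kappa K\log K}{r_\ell^2}\le C\,\frac{\kappa K^2\log^2K}{\varepsilon^3}\sum_{\ell\ge0}(3/4)^\ell .$$
Rescaling $\varepsilon$ completes the proof. ∎

## Appendix B: Lower Bound

### B.1 The instance

Put $J=K-1\ge2$ and label the clusters $0,1,\dots,J$. Let $M\ge J/\kappa$ be an integer, to be chosen later, and set
$$w=10^{-4},\qquad t=\frac\kappa2,\qquad a=\frac w{1-t},\qquad\delta=\frac{wJ}M,\qquad t'=t+2\delta(1-t).$$
Then $a\le2w$, $\delta\le w\kappa$ and $t'\le\kappa$.

Work in $\mathbb R^{M+1}$ with orthonormal basis $e_0,\dots,e_M$, and write $y(v)=\langle y,e_v\rangle$. There are three kinds of entities, with unnormalized weights. Each obeys its prescription except as stated.

- One **anchor** has feature $e_0$ and weight $1$. Under a prescription $j\ge1$, it goes to cluster $0$ with probability $\kappa/2$, and to a uniform label in $\{1,\dots,J\}$ with probability $\kappa/2$.
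- For each $1\le k\le J$, a **ballast** entity has feature $0$ and weight $1/J$. Under a prescription other than $k$, it goes to cluster $0$ with probability $\kappa$.
- For each $1\le v\le M$, an **active** entity has feature $e_v$, weight $a/M$ and a hidden home $k_v\in\{1,\dots,J\}$. It goes to cluster $0$ with probability $t$ under prescription $k_v$, and with probability $t'$ under any other $j\ge1$.

This is fixed autonomy of level $\kappa$. Draw the homes independently and uniformly. Let $\mathcal D=(2+a)D-a$ be the unnormalized cost minus $a$, and let $\mathcal D^*$ be its minimum.

Put $g_v(y)=\|e_v-y\|^2-1=\|y\|^2-2y(v)$. For any set $S$ of active entities,
$$-\sum_{v\in S}g_v(y)\le2\sqrt{|S|}\,\|y\|-|S|\,\|y\|^2\le1. \tag{2}$$
The optimal cost of active entity $v$ is $1+t\,g_v(y_0)+(1-t)\psi_v$, where
$$\psi_v=\min\Big\{g_v(y_0),\ \ g_v(y_{k_v}),\ \ \min_{j\ne0,k_v}\big[(1-2\delta)g_v(y_j)+2\delta g_v(y_0)\big]\Big\}.$$
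Finally, define
$$R(y)=\|y-e_0\|^2+\frac{at}M\sum_vg_v(y),\qquad R^*=\min_yR(y)\le R(e_0)=at\le w\kappa .$$

### B.2 Good representatives reveal the homes

**Lemma 4.** $\mathbb E\,\mathcal D^*\le R^*-w\delta(1-2w)$.

*Proof.* Let $y_0$ minimize $R$, and let $y_k=\delta\sum_{v:k_v=k}e_v$ for $k\ge1$. Prescribe $0$ to the anchor, $k$ to ballast entity $k$, and its home to each active entity. With $M_k=|\{v:k_v=k\}|$,
$$\mathcal D^*\le R^*+\frac{M\delta^2}J+\frac wM\sum_kM_k(M_k\delta^2-2\delta)=R^*-w\delta+\frac{w\delta^2}M\sum_kM_k^2 .$$
Since $\mathbb E\sum_kM_k^2\le M^2/J+M\le2M^2/J$, the last term has mean at most $2w^2\delta$. ∎

Given any $Y$, call a label $k\ge1$ *near* if $\|y_k\|^2\le\kappa/4$, and *far* otherwise. Let $\hat k_v$ be the least near label that maximizes $y_k(v)$ among near labels, or $1$ if no label is near. These guesses depend only on $Y$. Let $\operatorname{err}(Y)$ be the fraction of $v$ with $\hat k_v\ne k_v$.

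**Lemma 5.** *For all homes and all $Y$,* $\ \mathcal D(Y)\ge R^*-w\delta\big(1-\tfrac12\operatorname{err}(Y)\big)$.

*Proof.* We may assume $\mathcal D(Y)<R^*\le w\kappa$, as otherwise the claim is immediate.

*Step 1: the anchor.* By (2), each representative lowers the active contribution to $\mathcal D$ by at most $a/M$. That contribution is thus at least $-aK/M\ge-3w\kappa$. So the anchor and the ballast together cost at most $4w\kappa$.

The anchor always pays at least $(\kappa/2)\|y_0-e_0\|^2$, which gives $\|y_0-e_0\|\le\sqrt{8w}<0.03$. In particular,
$$\|y_0\|^2\ge\tfrac12,\qquad g_v(y_0)\ge\tfrac12\quad\text{for all }v .$$
Ballast entity $k$ therefore pays at least $\min(\|y_k\|^2,\kappa/4)$. It follows that at most a fraction $16w<1/2$ of the labels $1,\dots,J$ are far.

A near representative has squared distance at least $1/4$ from $e_0$. Hence a prescription $j\ge1$ would cost the anchor at least $\kappa/16>4w\kappa$. Its best prescription is thus $0$, and
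$$\mathcal D(Y)\ge R^*+\frac1J\sum_{k\ge1}\min\big(\|y_k\|^2,\kappa/4\big)+\frac wM\sum_v\psi_v . \tag{3}$$

*Step 2: far labels.* Fix a best prescription for each active entity. Those prescribed $0$ have $\psi_v\ge0$. By (2), those prescribed a given far label $k$ contribute at least $-w/M$ to (3) in total. The ballast term for that label is $\kappa/(4J)\ge w/M$. All these terms may therefore be discarded.

*Step 3: near labels.* The remaining ballast terms sum to at least $\frac wM\sum_vS_v$, where
$$S_v=\delta^{-1}\sum_{k\text{ near}}y_k(v)^2\ge0 .$$
Suppose $v$ is prescribed a near label $j$. Put $z=\max(y_j(v),0)$, so that $g_v(y_j)\ge-2z$.

- If $j\ne k_v$, then $S_v+\psi_v\ge z^2/\delta-2z+\delta\ge0$.
- If $j=k_v$, then $S_v+\psi_v\ge z^2/\delta-2z\ge-\delta$.
- If $j=k_v\ne\hat k_v$, then $y_{\hat k_v}(v)^2\ge z^2$ as well. Hence $S_v+\psi_v\ge2z^2/\delta-2z\ge-\delta/2$.

Summing these bounds in (3) proves the lemma. ∎

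### B.3 The homes are expensive to find

**Lemma 6.** *A learner with a budget of $n\le MJ\kappa/(2048\,\delta^2)$ probes has $\mathbb E\operatorname{err}(\hat Y)\ge1/4$.*

*Proof.* Let $\tau=8n/M$. Fix $v$ and condition on the other homes. Abort the run if it is about to exceed $\tau$ probes of $v$. Let $\mathbb P_k$ be the law of this run when $k_v=k$. Let $\mathbb P_0$ be its law when $v$ goes to cluster $0$ with probability $t'$ under every $j\ge1$.

The Bernoulli divergence satisfies
$$\mathrm{kl}(t'\|t)\le\frac{(t'-t)^2}{t(1-t)}\le\frac{8\delta^2}\kappa .$$
The laws $\mathbb P_0$ and $\mathbb P_k$ differ only at probes of $(v,k)$. The chain rule therefore gives $\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le8\tau\delta^2/\kappa$.

Let $E_k$ be the event that the run is not aborted and $\hat k_v=k$. These events are disjoint. By Pinsker's and Jensen's inequalities,
$$\frac1J\sum_k\mathbb P_k(E_k)\le\frac1J+\sqrt{\frac{4\tau\delta^2}{J\kappa}}\le\frac12+\frac18 .$$
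In every run of the original learner, at most $M/8$ active entities are probed more than $\tau$ times. Averaging over $v$, the expected fraction of correct guesses is at most $5/8+1/8=3/4$. ∎

### B.4 Proof of Theorem 2

Under the budget of Lemma 6, Lemmas 4 and 5 give
$$\mathbb E[D(\hat Y)-D^*]\ge\frac{w\delta(1/8-2w)}{2+a}>\frac{w\delta}{25}.$$
For $\varepsilon\le w^2\kappa/50$, take $M=\lfloor w^2J/(25\varepsilon)\rfloor$. Then
$$M\ge\frac{w^2J}{50\varepsilon}\ge\frac J\kappa,\qquad\frac{25\varepsilon}w\le\delta\le\frac{50\varepsilon}w .$$
So for some choice of homes the learner is not $\varepsilon$-optimal. The threshold $MJ\kappa/(2048\delta^2)$ is at least $c_0\kappa K^2/\varepsilon^3$ for an absolute $c_0>0$. Finally, $N=M+K$ and $d=M+1$ are $O(K/\varepsilon)$. ∎

## Appendix C: The Random Translation

This appendix proves Theorem 4. Define the surrogate objective
$$F(\theta,U)=\sum_i\rho(i)\,\mathbb E_z\,\phi_i\big(G_i(\theta,z-U^\top x_i)\big).$$

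### C.1 The surrogate is accurate

**Lemma 7.** *For all $\theta\in\Theta$ and $U\in\mathcal U$,*
$$|F(\theta,U)-\mathbb E_zD(Y(\theta,U,z))|\le\Lambda\varepsilon .$$
*Moreover, $\inf_{\Theta_0\times\mathcal U}F\le D^*+19\Lambda\varepsilon$.*

*Proof.* Put $b_i=U^\top x_i$. Since $U^\top h_k=0$ and $U$ is an isometry, expanding the inner products gives
$$\Gamma\big(x_i,Y(\theta,U,z)\big)_{kk'}=G_i(\theta,z-b_i)_{kk'}-\|b_i\|^2 .$$
The trace of $\Sigma$ is at most $1$, so its eigenvalues on $H^\perp$ are at most $1/m$. Thus
$$\sum_i\rho(i)\|b_i\|^2=\operatorname{tr}(U^\top\Sigma U)\le K/m\le\varepsilon .$$
By (i), each $\phi_i$ is $\Lambda$-Lipschitz in the maximum-entry norm. The first claim follows.

For the second, write an optimal configuration as $Y(\theta^*,U,0)$ and round $\theta^*$ to $\theta\in\Theta_0$. The configuration $Y=Y(\theta,U,0)$ lies in $\mathbb B^K$. Rounding changes each Gram entry by at most $4\varepsilon$, so $D(Y)\le D^*+4\Lambda\varepsilon$.

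Translating $Y$ by $Uz$ adds to $\Gamma=\Gamma(x_i,Y)$ the matrix
$$E_{kk'}=\langle Uz,\ y_k+y_{k'}-2x_i\rangle+\|z\|^2 .$$
Its entries are at most $5\sqrt\varepsilon$ in absolute value, and their means lie in $[0,\varepsilon]$. Both $\Gamma$ and $\Gamma+E$ lie in $Q$. Keep the prescription $j$ that is best at $Y$. Taylor's theorem and (i) give
$$\mathbb E_z\phi_i(\Gamma+E)\le\mathbb E_zc_{ij}(\Gamma+E)\le\phi_i(\Gamma)+\Lambda\varepsilon+\tfrac{25}2\Lambda\varepsilon .$$
Hence $\mathbb E_zD(Y(\theta,U,z))\le D^*+18\Lambda\varepsilon$. Now apply the first claim. ∎

### C.2 The surrogate can be estimated uniformly

We use one more standard result.

**(T3) Vector contraction** (Maurer, 2016). Let $g_1,\dots,g_n:\mathbb R^K\to\mathbb R$ be $\mathsf L$-Lipschitz, let $\mathcal F$ be a class of maps into $\mathbb R^K$, and let $\sigma_t,\sigma_{tk}$ be independent uniform signs. For any points $x_1,\dots,x_n$,
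$$\mathbb E\sup_{f\in\mathcal F}\sum_t\sigma_tg_t(f(x_t))\le\sqrt2\,\mathsf L\ \mathbb E\sup_{f\in\mathcal F}\sum_{t,k}\sigma_{tk}f_k(x_t).$$

**Lemma 8.** $\mathbb E\sup_{\Theta_0\times\mathcal U}|\hat F-F|\le C\varepsilon$.

*Proof.* *Bias.* Fix $\theta$ and $U$. By (1), at any fixed entity and argument, clipping at level $\ell$ occurs with probability at most $2\varepsilon^2$. When it occurs, it changes the value by at most $13$. The unclipped means telescope, and $\hat\phi^{\,r_L}_i=0$. Averaging over $i$ and $z$,
$$|\mathbb E\hat F(\theta,U)-F(\theta,U)|\le\varepsilon+13\varepsilon^2+26L\varepsilon^2\le C\varepsilon .$$

*Smoothing.* Fix a level and $\theta\in\Theta_0$. Abbreviate $r=r_\ell$, $n=n_\ell$ and $i_t=i(\ell,t)$. For $\|b\|\le1$ put
$$g_t(b)=\mathbb E_z\Delta_{\ell,t}\big(G_{i_t}(\theta,z-b)\big).$$
Let $\omega_K$ be the volume of the unit ball in $\mathbb R^K$. Integrating along lines parallel to $b-b'$ shows that the total variation distance between $z-b$ and $z-b'$ is at most
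$$\frac{\omega_{K-1}}{\omega_K\sqrt\varepsilon}\,\|b-b'\|\le\sqrt{K/\varepsilon}\ \|b-b'\| .$$
Since $|\Delta_{\ell,t}|\le3r$, the function $g_t$ is $6r\sqrt{K/\varepsilon}$-Lipschitz. This requires no regularity of the estimators. Extend $g_t$ to $\mathbb R^K$ with the same Lipschitz constant.

*Fluctuation.* Define
$$Z_{\theta,\pm}=\sup_U\ \pm\frac1n\sum_t\big(g_t(U^\top x_{i_t})-\mathbb Eg_t(U^\top x_{i_t})\big).$$
The columns of $U$ are unit vectors. Symmetrization and (T3) therefore give
$$\mathbb EZ_{\theta,\pm}\le\frac{Cr\sqrt{K/\varepsilon}}n\sum_{k=1}^K\mathbb E\Big\|\sum_t\sigma_{tk}x_{i_t}\Big\|\le Cr\sqrt{\frac{K^3}{\varepsilon n}} .$$
When $d\le m+K$ there is only one $U$, and this expectation is zero.

Replacing one of the $n$ independent samples changes $Z_{\theta,\pm}$ by at most $6r/n$. By the bounded differences inequality, $Z_{\theta,\pm}$ is sub-Gaussian about its mean with variance proxy $9r^2/n$. The usual volume bound for nets gives
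$$\log(2|\Theta_0|)\le\log2+K(m+K)\log(3/\varepsilon)\le CK^2\lambda/\varepsilon .$$
Consequently,
$$\mathbb E\max_{\theta,\pm}Z_{\theta,\pm}\le Cr\sqrt{\frac{K^3+K^2\lambda}{\varepsilon n}}\le\frac{C\varepsilon}\lambda .$$
Summing over the $L\le C\lambda$ levels proves the lemma. ∎

### C.3 Proof of Theorem 4

The function $\hat F$ is continuous in $U$ and $\mathcal U$ is compact, so a minimizer exists. Lemmas 7 and 8 give
$$\mathbb ED(\hat Y)\le\inf_{\Theta_0\times\mathcal U}F+2\,\mathbb E\sup_{\Theta_0\times\mathcal U}|\hat F-F|+\Lambda\varepsilon\le D^*+C\Lambda\varepsilon .$$
Each returned representative has norm at most $1+\|z\|\le1+\sqrt\varepsilon$. Level $\ell$ uses at most $n_\ell\cdot CVK\lambda/r_\ell^2\le CVK^4\lambda^4/\varepsilon^3$ probes, and there are at most $C\lambda$ levels. ∎

## Appendix D: Learning One Responsive Entity

We prove Theorem 3 by checking conditions (i) and (ii) of Theorem 4. In each case we then apply that theorem with $\varepsilon/(C\Lambda)$ in place of $\varepsilon$.

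### D.1 Analytic and smooth behavior

In cases (a) and (b), condition (i) holds with $\Lambda$ depending only on $K$ and $A$.

For (ii), suppose that $Q$ is divided into $T$ closed cubes, and that on each cube $c_{ij}$ is within $\eta$ of a member of a known $s$-dimensional space of polynomials. Suppose also that $(s+1)\eta\le\varepsilon/2$. We claim that (ii) then holds with $V=CTs^2$.

Let $S$ be a nonempty intersection of one cube with $\mathcal G$. Restrict the polynomial space to $S$ and choose a basis $u_1,\dots,u_{s'}$, where $s'\le s$. Since $S$ is compact, there are nodes $\Gamma_1,\dots,\Gamma_{s'}\in S$ that maximize $|\det(u_a(\Gamma_b))|$, and the maximum is positive. By Cramer's rule, the associated Lagrange functions are bounded in absolute value by $1$ on $S$.

Probe $(i,j)$ at each node $n$ times, and interpolate the empirical mean costs. At any point of $S$, the bias is at most $(s+1)\eta\le r/2$ and the variance is at most $169s/n$. With $n=\lceil Cs/r^2\rceil$, Chebyshev's inequality gives the bound required in (ii). Doing this in every cube, with a fixed rule on shared faces, proves the claim.

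*Case (a).* Use cubes of side at most $1/(2Aq)$, so that $T=O_{K,A}(1)$. On each cube, the Taylor polynomial of $f_{ijk}$ of degree $g-1$ has error at most $A2^{-g}$. So $c_{ij}$ is within $\eta=13KA2^{-g}$ of a polynomial of degree at most $g$, and $s\le(g+1)^q$. The condition on $\eta$ holds for some $g=O_{K,A}(\log(1/\varepsilon))$. Hence $V=O_{K,A}(\log^{2q}(1/\varepsilon))$.

*Case (b).* On cubes of side $h$, Taylor's theorem approximates $c_{ij}$ by a polynomial of degree at most $\alpha$ with error $O_{K,A,\alpha}(h^\alpha)$. Here $s$ does not depend on $\varepsilon$. Taking $h$ to be a small multiple of $\varepsilon^{1/\alpha}$ gives $V=O_{K,A,\alpha}(\varepsilon^{-q/\alpha})$.

### D.2 Softmax behavior

Drop the subscript $i$ from the parameters. The cost is
$$c_{ij}(\Gamma)=(1-\kappa)\Gamma_{jj}+\kappa\,B(\Gamma;\gamma,\zeta),$$
where $B$ is the mean of $\Gamma_{kk}$ under the softmax law on $k\ne j$. The exponents are linear in $\Gamma$, and are $5A$-Lipschitz in the maximum-entry norm. The first two derivatives of $B$ in $\Gamma$, and its first derivatives in $\gamma$ and $\zeta$, are sums of a bounded number of means, covariances and third central moments of quantities of size $O_A(1)$. They are therefore $O_A(1)$, uniformly in $K$. In particular, (i) holds with $\Lambda=O_A(1)$.

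For (ii), choose a set $S$ of $\lfloor(K-1)/2\rfloor$ labels other than $j$, and put $\omega=|S|/(K-1)\in[1/3,1/2]$. Fix a unit vector $e$. Place the representatives in $S$ at $x_i+e$, and those outside $S\cup\{j\}$ at $x_i$. Probe at two configurations, one with $y_j=x_i$ and one with $y_j=x_i+e/2$.

The probability of overriding is $\kappa$. The probabilities of joining $S$ are $\kappa\chi(\gamma+\zeta)$ and $\kappa\chi(\gamma)$ respectively, where
$$\chi(u)=\frac{\omega e^{-u}}{\omega e^{-u}+1-\omega}.$$
With $O(\eta^{-2})$ probes, all three empirical frequencies are within $\eta$ of these values with probability at least $3/4$. Choose admissible parameters $(\hat\kappa,\hat\gamma,\hat\zeta)$ that minimize the largest discrepancy from the frequencies. On that event, the three fitted probabilities are within $2\eta$ of the true ones.

On $[0,2A]$, the quantity $|\chi'|$ is bounded below by a positive constant depending only on $A$. It follows that
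$$|\hat\kappa-\kappa|+\kappa|\hat\gamma-\gamma|+\kappa|\hat\zeta-\zeta|=O_A(\eta).$$
By the bounds on $B$ and its derivatives, the fitted cost is within $O_A(\eta)$ of $c_{ij}$ throughout $\mathcal G$. Thus (ii) holds with $V=O_A(1)$. This proves (c) and completes the proof of Theorem 3. ∎
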